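# Polytopes related to the index of the $r$-th lowest nonzero entry of an assignment matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a $k$-by-$n$ $\{0,1\}$ matrix with a single 1 in each column, and append the row index $h$ of its $r$-th lowest 1. The convex hull $P_r$ of these points is known for $r=1$ and $r=n$, where $h$ never needs a coefficient other than $0$ or $\pm1$. We study all the other ranks $2\le r\le n-1$. We give a finite linear description of $P_r$ and prove that the largest coefficient of $h$ needed to write a facet in integers is exactly $\rho(\rho-1)^{k-2}$, where $\rho=\max(r,n+1-r)$. The same formula holds for the facets bounding from above the bottleneck value of any connected matroid of rank $\rho\ge2$. For the median of three, we list the facets by means of lattice walks. In contrast, every rational polytope is projectively equivalent to a face of the polar of $P_r$ once $n$ and $k$ exceed a polynomial in its encoding length. Finally, membership is P-complete for the second lowest entry and for the median, although linear optimization takes $O(nk)$ operations and is in NC.

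## 1 Introduction and motivations

Let $n,k\ge 2$. A vector $z=(z^1,\dots,z^n)\in[\![1,k]\!]^n$ is encoded by the assignment matrix $y(z)$, in which $y^i_l=1$ if $z^i=l$ and $y^i_l=0$ otherwise. Write $z_{(1)}\le\dots\le z_{(n)}$ for the sorted entries of $z$, and define

$$P_r=Conv\{(y(z),h)\mid z\in[\![1,k]\!]^n,\ h=z_{(r)}\}.$$

Ben-Ameur, Glorieux and Neto [1] described $P_1$ and $P_n$ completely; compact extended formulations are given in [2]. In $P_1$, the upper bounds on $h$ are

$$h\le 1+\sum_{i,l}\lambda^i_ly^i_l,$$

where $\lambda$ is a nonnegative integer matrix with nondecreasing columns whose row $l$ sums to $l-1$. These inequalities are separated by one greedy choice per row. We ask what remains of this picture when the lowest entry is replaced by the second lowest, by the median, or by any other rank.

Such polytopes arise when a bottleneck objective tolerates outliers. In the scheduling model of [1], $z^i$ is the completion day of job $i$. The day by which all but $s$ jobs are finished is $z_{(n-s)}$, so $P_{n-s}$ takes the place of $P_n$.

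There is also a probabilistic reading. View the columns of a fractional matrix $y$ as the laws of $n$ random variables. Then $(y,h)\in P_r$ if and only if some coupling of these laws gives the $r$-th order statistic the expectation $h$. The extremal problem was solved for the maximum by Lai and Robbins [11], and for every rank with identical marginals by Caraux and Gascuel [4] and Rychlik [14]; see [15] for a survey of bounds with given marginals. For $r=n-1$, the least possible $h$ is the worst-case expected revenue of a second-price auction with unknown correlation, a setting studied for identical marginals in [9, 17].

Envelopes over products of simplices also underlie the ideal formulations of [10]. Concave envelopes are explicit for supermodular functions such as the minimum, but intermediate order statistics are neither supermodular nor submodular. To our knowledge, the facets of $P_r$ for general $k$ have not been studied when $2\le r\le n-1$. For these ranks we prove the following.

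- **Coefficients.** With $\rho=\max(r,n+1-r)$, every facet can be written in integers with a coefficient of $h$ of absolute value at most $\rho(\rho-1)^{k-2}$, and some facet needs exactly this value (Theorem 6). The growth is exponential in $k$ in every case except the median of three, whose facets we list (Theorem 12).
- **Universality.** Every rational polytope is projectively equivalent to a face of the polar of $P_r$, for all $n$ and $k$ above a polynomial in its encoding length (Theorem 9).
- **Separation.** Separation is polynomial, but membership is P-complete for $r=2$, for $r=n-1$ and for the median (Theorem 11). Linear optimization is in NC for every $r$.

The universality theorem is in the spirit of [3, 5]. Those papers embed arbitrary polytopes as faces or as feasible regions. Here they appear among the valid inequalities of a polytope over which optimization takes linear time.

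Section 2 gives the description and the exact bound. Section 3 proves universality, and Section 4 treats separation. Section 5 deals with the second highest entry and with matroids, and Section 6 concludes.

## 2 A full description of $P_r$

Put $m=n+1-r$, so that $z_{(r)}$ is the $m$-th largest entry of $z$. Most of this section applies to any loopless matroid $M$ of rank $m$ on $[\![1,n]\!]$. Let

$$f(z)=\max_{B\text{ basis}}\ \min_{i\in B}z^i,\qquad P(M)=Conv\{(y(z),f(z))\mid z\in[\![1,k]\!]^n\}.$$

For the uniform matroid, whose bases are all the $m$-subsets, $P(M)=P_r$. We refer to [13] for standard facts on matroids.

The polytope $P(M)$ projects onto $\Delta=\{y\ge0\mid\sum_ly^i_l=1\ \forall i\}$. On $\{1,2\}^n$ the function $f$ takes two values and depends on every variable, so it is not affine in $y$. Hence $\dim P(M)=\dim\Delta+1$.

A facet not of the form $y^i_l\ge0$ is called *upper* or *lower* according to the side from which it bounds $h$. The *reflection* $l\mapsto k+1-l$, $h\mapsto k+1-h$ maps $P_r$ to $P_{n+1-r}$ and exchanges these two kinds.

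Using the equations of $\Delta$, every upper bound on $h$ can be written uniquely as

$$h\le c+\sum_{l=1}^k\sum_{i=1}^n\lambda^i_ly^i_l,\qquad \lambda_1=0, \tag{1}$$

where $\lambda_l$ denotes row $l$ of $\lambda$. The *denominator* of a rational pair $(c,\lambda)$ is the least positive integer $q$ such that $qc$ and $q\lambda$ are integral. For a facet, this is the least absolute value of the coefficient of $h$ in an integer inequality defining it. We use the latter definition for lower facets too.

Let $\Pi$ be the polyhedron of pairs $(c,\lambda)$ for which (1) is valid. A vector $z$ is *tight* for such a pair if $(y(z),f(z))$ satisfies (1) with equality. A pair is a vertex of $\Pi$ exactly when the matrices of its tight vectors affinely span $\Delta$, that is, when it defines an upper facet. We call a pair of $\Pi$ *covering* if for every $(i,l)$ some tight vector has $z^i=l$.

Write $\lambda_l(B)=\sum_{i\in B}\lambda^i_l$, and define

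$$\Gamma=\left\{(c,\lambda)\ \middle|\ \begin{array}{ll}0=\lambda^i_1\le\lambda^i_2\le\dots\le\lambda^i_k&\text{for all } i,\\ c+\lambda_l(B)\ge l&\text{for all } l\text{ and all bases }B\end{array}\right\}.$$

Let $z(l,B)$ be the vector equal to $l$ on the basis $B$ and to $1$ elsewhere. At this vector, (1) reads $l\le c+\lambda_l(B)$. The monotonicity argument in the next proof comes from [1, Lemma 3].

**Lemma 1** *We have $\Gamma\subseteq\Pi$, and every covering pair lies in $\Gamma$. The upper facets of $P(M)$ are given by the covering vertices of $\Gamma$.*

*Proof.* Let $(c,\lambda)\in\Gamma$ and $h=f(z)$. Choose a basis $B$ on which $z\ge h$. Then $c+\sum_i\lambda^i_{z^i}\ge c+\lambda_h(B)\ge h$, so $(c,\lambda)\in\Pi$.

Now let $(c,\lambda)$ be covering, and take a tight $z$ with $z^i=l<k$. Raising $z^i$ to $l+1$ does not decrease $f$, so $\lambda^i_{l+1}\ge\lambda^i_l$. Validity at the vectors $z(l,B)$ gives the other constraints of $\Gamma$.

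A vertex of $\Pi$ is covering, since otherwise all its tight matrices would satisfy some equation $y^i_l=0$. It is therefore a vertex of $\Gamma$. Conversely, suppose that a covering vertex of $\Gamma$ is the midpoint of two pairs of $\Pi$. Both inherit its tight vectors, so both lie in $\Gamma$, and they coincide. □

In the uniform case we write $\mu_l$ for the sum of the $m$ smallest entries of $\lambda_l$. The basis constraints of $\Gamma$ then read $c+\mu_l\ge l$.

**Lemma 2** *Let $(c,\lambda)$ define an upper facet of $P_r$. Then $1\le c\le k$, and in every row $l$ the largest entry occurs at least $r$ times and $\mu_l=\max(l-c,0)$.*

*Proof.* Row 1 gives $c\ge1$, and any tight vector gives $c\le k$. Since the pair is covering, no pair $(c,\lambda')$ with $\lambda'\le\lambda$ and $\lambda'\ne\lambda$ is valid.

Let $\tau_l$ be the $m$-th smallest entry of $\lambda_l$. It is nondecreasing in $l$, so replacing every $\lambda^i_l$ by $\min(\lambda^i_l,\tau_l)$ gives a pair of $\Gamma$. This replacement must change nothing. Thus $\tau_l$ is the largest entry of its row, and it occurs at least $n-m+1=r$ times.

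Suppose that $c+\mu_l>l$ with $l\ge2$. Any entry with $\lambda^i_l>\lambda^i_{l-1}$ could be lowered slightly without leaving $\Gamma$. Hence $\lambda_l=\lambda_{l-1}$, and $c+\mu_{l-1}>l-1$. Repeating the argument gives $\lambda_l=\lambda_1=0$. So in every row either $\mu_l=l-c$, or $\mu_l=0$ and $l<c$. □

To bound denominators we use Schinzel's inequality [16]: every real square matrix $A=(a_{ij})$ satisfies

$$|\det A|\le\prod_i\max\Big(\sum_{j:\,a_{ij}>0}a_{ij},\ \sum_{j:\,a_{ij}<0}|a_{ij}|\Big).$$

An estimate similar to the following one, for the magnitudes of solutions rather than their common denominator, appears in [7].

**Lemma 3** *Let $m\ge2$, and let $A$ be a nonsingular nonnegative integer matrix of order $N\ge1$ with row sums at most $m$. Then $qA^{-1}$ is integral for some positive integer $q\le m(m-1)^{N-1}$.*

*Proof.* Permute the columns to make the diagonal positive, and draw an arc $i\to j$ whenever $a_{ij}>0$. Let $S$ be a strong component of this digraph and $A_S$ its principal submatrix. Let $\sigma$ be the least row sum of $A_S$, attained in row $i_0$.

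Take a spanning arborescence of $S$ directed towards $i_0$, and change the sign of the columns at odd depth. Every row other than $i_0$ now has entries of both signs. Its positive and negative parts therefore each sum to at most $m-1$. Schinzel's inequality gives

$$|\det A_S|\le\sigma(m-1)^{|S|-1}.$$

Call $S$ *closed* if $\sigma=m$. In that case no arc leaves $S$, and adding all the other columns of $A_S$ to the first shows that $m$ divides $\det A_S$. If $S$ is not closed, then $|\det A_S|\le(m-1)^{|S|}$.

If no component is closed, take $q=|\det A|\le(m-1)^N$. Otherwise let $S_1,\dots,S_t$ be the closed components. After reordering,

$$A=\begin{pmatrix}A_0&*\\0&A_1\end{pmatrix},\qquad A_1=\mathrm{diag}(A_{S_1},\dots,A_{S_t}).$$

The integer $q_1=m\prod_j(|\det A_{S_j}|/m)$ is a multiple of each $\det A_{S_j}$, so $q_1A_1^{-1}$ is integral. By the block formula for $A^{-1}$, we may take $q=q_1|\det A_0|\le m(m-1)^{N-t}$. □

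For $m\ge2$, put
$$D(m,k)=m(m-1)^{k-2}.$$

**Lemma 4** *If $m\ge2$, every vertex of $\Gamma$ has denominator at most $D(m,k)$.*

*Proof.* In the variables $\gamma^i_l=\lambda^i_l+(c-1)/m$, the polyhedron $\Gamma$ is defined by

$$\gamma^1_1=\dots=\gamma^n_1,\qquad\gamma^i_l\le\gamma^i_{l+1},\qquad\gamma_l(B)\ge l-1.$$

A vertex is the unique solution of its active constraints. If row $l$ has active basis constraints, they correspond to the bases of minimum weight. These are the bases of a matroid, so they are linked to one another by single exchanges. Their equations are thus equivalent to one of them together with equations of the form $\gamma^i_l=\gamma^j_l$.

Merge all the unknowns that the system declares equal. At most one equation remains for each row. That of row 1, if present, is $m\gamma^1_1=0$, and we use it to delete an unknown. We are left with a uniquely solvable system of at most $k-1$ equations. Its right-hand side is integral, and each equation has nonnegative integer coefficients of sum at most $m$. At least one unknown is left, because $\gamma_2\neq0$.

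Lemma 3, applied to a nonsingular square subsystem, gives $q\le D(m,k)$ with $q\gamma$ integral. Since $\lambda^i_l=\gamma^i_l-\gamma^i_1$ and $c=1+m\gamma^1_1$, the pair $(qc,q\lambda)$ is integral. □

If all bases of a connected matroid have the same weight, then all elements have the same weight. Indeed, any two elements lie in a common circuit, so they can be exchanged in some basis. We use this fact twice below.

**Lemma 5** *Let $M$ be connected of rank $m\ge2$, with two distinct rank-one flats $F_0,F_1$ such that $M/F_0$ and $M/F_1$ are connected. Then $P(M)$ has an upper facet of denominator $D(m,k)$.*

*Proof.* Define $\tau_2=1/m$, and for $l\ge3$ define $\tau_l$ by $\tau_{l-1}+(m-1)\tau_l=l-1$. The differences $\delta_l=\tau_l-\tau_{l-1}$ satisfy

$$\delta_3=\frac1{m-1},\qquad\delta_l=\frac{1-\delta_{l-1}}{m-1}\quad(l\ge4).$$

By induction, $0\le\delta_l\le1$, and $(m-1)^{l-2}\delta_l$ is an integer congruent to $\pm1$ modulo $m-1$.

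Set $c=1$, $\lambda_1=0$ and $\lambda^i_2=\tau_2$ for all $i$. For $l\ge3$, set

$$\lambda^i_l=\begin{cases}\tau_{l-1}&\text{if }i\in F_{l\bmod2},\\ \tau_l&\text{otherwise.}\end{cases}$$

The columns are nondecreasing, and a basis meets a rank-one flat at most once. Hence $(c,\lambda)\in\Gamma$. All basis constraints are active in rows 1 and 2. In row $l\ge3$, those of the bases meeting $F_{l\bmod2}$ are active. Every element lies in such a basis, so the vectors $z(l,B)$ show that the pair is covering.

We check that the active constraints determine the pair. Row 1 determines $c$. Since $M$ is connected, row 2 must be constant, and so it is determined. Let $l\ge3$ and $F=F_{l\bmod 2}$. As $F_0\cap F_1=\emptyset$, the constraints $\lambda^i_l\ge\lambda^i_{l-1}$ are active for $i\in F$, and they determine row $l$ on $F$. All bases of the connected matroid $M/F$ then have the same prescribed weight, which determines the rest of the row.

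By Lemma 1 the pair defines a facet. Its denominator is divisible by the coprime integers $m$ and $(m-1)^{k-2}$. By Lemma 4 it equals their product. □

For example, for $n=4$, $k=3$ and $r=2$, the construction gives the facet

$$6(h-1)\le2(y^1_2+y^2_2+y^3_2+y^4_2)+2y^1_3+5(y^2_3+y^3_3+y^4_3).$$

For $2\le r\le n-1$, let $\Lambda_r$ be the set of rational pairs $(c,\lambda)$ with $1\le c\le k$ such that:

- $\lambda_1=0$ and the columns of $\lambda$ are nondecreasing;
- in each row $l$, the largest entry occurs at least $r$ times and the $n+1-r$ smallest entries sum to $\max(l-c,0)$;
- the denominator is at most $D(n+1-r,k)$.

This set is finite, since all entries lie in $[0,k]$.

**Theorem 6** *Let $2\le r\le n-1$. Then*

$$P_r=\begin{cases}y\in\Delta,\\ h\le c+\sum_{i,l}\lambda^i_ly^i_l,&\forall(c,\lambda)\in\Lambda_r,\\ k+1-h\le c+\sum_{i,l}\lambda^i_ly^i_{k+1-l},&\forall(c,\lambda)\in\Lambda_{n+1-r}.\end{cases}$$

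*The largest denominator of an upper facet is exactly $D(n+1-r,k)$, and that of a lower facet is exactly $D(r,k)$.*

*Proof.* The pairs of $\Lambda_r$ lie in $\Gamma$, so they are valid. They include all upper facets by Lemmas 1, 2 and 4. Since $2\le m\le n-1$, the uniform matroid and its single-element contractions are connected, so Lemma 5 applies. Reflection gives the statements on lower facets. □

The system of Theorem 6 is redundant in general. The next section shows how complicated its facet-defining members can be.

## 3 Universality

Let $A$ be a $p$-by-$d$ matrix with entries in $[\![-2,2]\!]$ and rows $A_1,\dots,A_p$. Put $w_j=4d(p+1)+4j$ and

$$X=\{x\in\mathbb R^d\mid x\ge0,\ Ax=0,\ w\cdot x=1\}.$$

We will realize $X$ as a face of $\Pi$.

Let $b_0=w$ and $b_s=w+A_s$ for $s\in[\![1,p]\!]$, so that

$$X=\{x\ge0\mid b_s\cdot x=1,\ \forall s\in[\![0,p]\!]\}.$$

With the convention $b_{s,0}=0$, the integers $n_{s,j}=b_{s,j}-b_{s,j-1}$ are nonnegative. Define

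$$R=\sum_{s=0}^pb_{s,d},\qquad R_j=\sum_{s=0}^p(b_{s,d}-b_{s,j})\quad(j\in[\![1,d]\!]).$$

Since $b_{s,d}-b_{s,j}\le4(d-j)+4\le4d$, we have

$$1+R_j\le w_j. \tag{2}$$

Take any $r\ge2$, $m\ge R+2$ and $k\ge d(R+2)+p+2$. Put $n=m+r-1$ and $L=k-d-p-1$. We divide the $n$ columns into:

- $r$ *clocks*;
- $R$ *registers*, of which $n_{s,j}$ have type $(s,j)$;
- one *slack* column;
- $m-R-2$ *idle* columns.

In each row we declare some columns *top* and some *frozen*.

| Row | Top columns | Frozen columns |
|---|---|---|
| $1$ | clocks | none |
| $2,\dots,L$ | clocks and all registers | slack and idle columns |
| $L+j$, $j\in[\![1,d]\!]$ | clocks and registers $(s,j')$ with $j'>j$ | the other registers and the idle columns |
| $L+d+1+s$, $s\in[\![0,p]\!]$ | clocks and registers $(s,\cdot)$ | all columns except the registers $(s,\cdot)$ |

In the last $p+1$ rows the clocks are both top and frozen. Let $\Phi$ be the set of pairs $(c,\lambda)\in\Gamma$ such that, in every row $l$:

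(i) $c+\mu_l=l$;

(ii) every top entry equals the largest entry $\tau_l$ of the row;

(iii) $\lambda^i_l=\lambda^i_{l-1}$ for every frozen column $i$.

The idea is that a register follows the clocks, stops, and later catches up. The amounts by which the registers catch up produce the equations of $X$.

**Lemma 7** *The differences $x_j=\lambda^i_{L+j}-\lambda^i_{L+j-1}$, $j\in[\![1,d]\!]$, in a clock column $i$ define an affine bijection from $\Phi$ onto $X$.*

*Proof.* Let $(c,\lambda)\in\Phi$. Row 1 gives $c=1$, and monotonicity gives $x\ge0$. By (ii), $\mu_l$ equals $\tau_l$ plus the sum of the entries outside the clocks. By (i), this quantity increases by 1 from each row to the next.

For $l\le L$ we obtain $\tau_l=(l-1)/(R+1)$. In particular $\tau_L\ge d$. In row $L+j$, the clocks and $R_j$ registers increase by $x_j$, so the slack column increases by

$$u_j=1-(1+R_j)x_j.$$

A register of type $(s,j)$ keeps the value $\tau_{L+j-1}$ until row $L+d+1+s$, where it rises to $\tau_{L+d}$. In that row, (i) becomes

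$$1=\sum_{j=1}^dn_{s,j}(x_j+\dots+x_d)=b_s\cdot x.$$

Thus $x\in X$, and $\lambda$ is determined by $x$ through affine formulas.

Conversely, let $x\in X$, and define $c=1$ and $\lambda$ by these formulas. By (2), $(1+R_j)x_j\le w_jx_j\le1$, so $0\le u_j\le1$. All columns are therefore nondecreasing. The slack column is zero up to row $L$ and never exceeds $d\le\tau_L$, so in every row the clocks hold the largest entry. Conditions (i)–(iii) follow, and $(c,\lambda)\in\Phi$. □

Let $\mathcal B_l$ be the family of $m$-sets whose complement consists of top columns of row $l$, at most one of which is not a clock. Every column belongs to a member of $\mathcal B_l$, because the complement can be any $r-1$ clocks. Form a list $V$ containing:

- all vectors $z(l,B)$ with $l\in[\![1,k]\!]$ and $B\in\mathcal B_l$;
- for each column $i$ frozen in a row $l$, one vector obtained from some $z(l-1,B)$, with $i\in B\in\mathcal B_{l-1}$, by raising $z^i$ to $l$.

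Since $m\ge2$, a vector of the second kind has $z_{(r)}=l-1$. The length $|V|$ is polynomial in $n$ and $k$.

**Lemma 8** *The set $\Phi$ consists of the pairs of $\Pi$ for which every vector of $V$ is tight.*

*Proof.* Conditions (i)–(iii) make every vector of $V$ tight.

Conversely, a pair of $\Pi$ that is tight on $V$ is covering, so it lies in $\Gamma$. The members of $\mathcal B_l$ all have weight $l-c$, which is then the minimum weight of an $m$-set. This proves (i). Comparing their complements shows that all top entries of row $l$ are equal. As $r\ge2$, the complement of an $m$-set of minimum weight contains a largest entry, which proves (ii). Comparing each vector of the second kind with its $z(l-1,B)$ proves (iii). □

Every rational polytope is affinely isomorphic to one in the standard form used below, with a polynomial increase in encoding length. Polars are taken within the affine hull, about a relative interior point.

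**Theorem 9** *Let $Z=\{\xi\in\mathbb R^e\mid\xi\ge0,\ A'\xi=b'\}$ be a nonempty polytope with integer data. There is an integer $N$, polynomially bounded in the binary encoding length of $(A',b')$, such that the following holds for all $n,k\ge N$ and $2\le r\le n-1$.*

*(a) The polar of $P_r$ has a face projectively equivalent to $Z$.*

*(b) If $r\le(n+1)/2$, then for every vertex $\xi$ of $Z$ there is an upper facet in which $e+1$ consecutive differences $\lambda^i_l-\lambda^i_{l-1}$ of one column form a positive multiple of $(\xi,1)$.*

*Proof.* The cone over $Z$ is $\{(\xi,t)\ge0\mid A'\xi=tb'\}$. We reduce its coefficients as in [5]. For each variable $v=v_0$, append variables defined by $v_{j+1}=2v_j$, and expand the coefficients in binary. This gives a linearly isomorphic cone $\{x\ge0\mid Ax=0\}$ whose first coordinates are $(\xi,t)$. The matrix $A$ has polynomial size and entries in $[\![-2,2]\!]$, and $X$ is a cross-section of this cone.

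By reflection we may assume $r\le(n+1)/2$, so that $m\ge(n+1)/2$. The construction above then applies with $N=(d+2)(R+2)+p$. By Lemma 8, $\Phi$ is a face of $\Pi$, so its vertices define upper facets. Lemma 7 now gives (b).

Let $G$ be the smallest face of $P_r$ containing the points $(y(z),z_{(r)})$, $z\in V$, and let $(\bar y,\bar h)$ be their barycenter. All entries of $\bar y$ are positive, so no facet $y^i_l\ge0$ contains $G$.

Some upper facet contains $G$, since $\Phi\ne\emptyset$. If a lower facet also contained $G$, the difference of the two bounds on $h$ would be an affine function, nonnegative on $\Delta$ and zero at $\bar y$. It would then vanish on $\Delta$, contradicting $\dim P_r=\dim\Delta+1$.

The facets containing $G$ are therefore exactly those given by the vertices of $\Phi$. So the normal cone of $G$ is linearly isomorphic to the cone over $\Phi$, and hence to the cone over $Z$. The face of the polar dual to $G$ is a cross-section of this normal cone, which proves (a). □

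Taking $Z$ to be a point shows that every nonnegative integer vector occurs, up to scaling, as a sequence of consecutive coefficient differences in a facet of $P_2$. The required $n$ and $k$ are polynomial in its number of bits.

## 4 Separation problem

We first record the easy algorithmic facts. Recall that NC is the class of problems solvable in polylogarithmic time with polynomially many processors [8].

**Proposition 10** *For every $r$, a linear function can be maximized over $P_r$ with $O(nk)$ arithmetic operations and comparisons, and also in NC. Separation over $P_r$ is solvable in polynomial time.*

*Proof.* Consider the objective $\theta h+\sum_{i,l}a^i_ly^i_l$. By reflection we may assume $\theta\ge0$. Put $\alpha^i_l=\max_{l'\ge l}a^i_{l'}$. The optimum is

$$\max_l\Big(\theta l+\sum_i\alpha^i_1-\min_{|B|=m}\sum_{i\in B}(\alpha^i_1-\alpha^i_l)\Big).$$

Linear-time selection gives the sequential bound. Parallel sorting and summation give an NC algorithm.

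To separate a point with $y\in\Delta$ from the upper facets, it suffices by Lemma 1 to minimize $c+\sum_{i,l}\lambda^i_ly^i_l$ over $\Gamma$. This is a linear program with $O(nk)$ variables and constraints, by the identity

$$\mu_l=\max_{\tau}\Big(m\tau-\sum_i\max(\tau-\lambda^i_l,0)\Big)$$

(see [12]). Lower facets are handled by reflection. □

The separation procedure of [1] for $P_1$ uses only partial sums and row minima, so it runs in NC. Unless NC = P, no procedure of this kind exists for $P_2$.

**Theorem 11** *Given $n$, $k$ and a rational point $(y,h)$, deciding whether $(y,h)\in P_r$ is P-complete under logarithmic-space reductions in each of the cases $r=2$, $r=n-1$, and $r=(n+1)/2$ with $n$ odd.*

*Proof.* The problem is in P by Proposition 10. For hardness we start from the circuit value problem with AND and NOT gates, and use a homogeneous form of its usual encoding as a linear program (see [6, 8]).

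Take nonnegative variables $t$ and $x_g$, one for each gate $g$, and impose:

- $x_g=t$ for a true input and $x_g=0$ for a false input;
- $x_g+x_a=t$ if $g=\neg a$;
- $x_g\le x_a$, $x_g\le x_b$ and $x_g\ge x_a+x_b-t$ if $g=a\wedge b$;
- $x_g=t$ for the output gate.

The first three families force $x_g$ to be $t$ times the value of $g$. After adding slack variables we obtain a system $Ax=0$, $x\ge0$, with entries in $[\![-2,2]\!]$. It has a nonzero solution if and only if the circuit outputs 1. Thus $X\neq\emptyset$ exactly in that case.

Apply the construction of Section 3 with $m=R+2$, $k=d(R+2)+p+2$, and either $r=2$ or $r=m$. Let $(\bar y,\bar h)$ be the barycenter of the points $(y(z),z_{(r)})$, $z\in V$, and put $\varepsilon=2^{-nk}/|V|$. We claim that

$$(\bar y,\bar h+\varepsilon)\in P_r\iff X=\emptyset.$$

If $X\ne\emptyset$, Lemmas 7 and 8 give a valid inequality (1) that holds with equality at $(\bar y,\bar h)$. It cuts off $(\bar y,\bar h+\varepsilon)$.

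If $X=\emptyset$, every upper facet has positive slack at some vector of $V$. By Lemma 4 this slack is at least $1/D(m,k)\ge2^{-nk}$. The slack at the barycenter is therefore at least $\varepsilon$. Increasing $\bar h$ violates no other facet, and the claim follows.

All the counts in the construction are polynomially bounded, and $2^{nk}$ is written directly in binary. The point can thus be produced in logarithmic space. Since P is closed under complement, this proves hardness for $r=2$ and for the median. Reflection gives $r=n-1$. □

The proof involves only one side of the polytope. It therefore also shows that, given the bidders' marginal laws on $[\![1,k]\!]$, it is P-complete to decide whether some coupling gives a second-price auction an expected revenue of at most a given rational number.

## 5 Variants

When $h$ is maximized, one may relax $h=f(z)$ to $1\le h\le f(z)$, as in the polytope $Q$ of [1]. The convex hull is then defined by $y\in\Delta$, $h\ge1$ and the upper facets of $P(M)$. Upper facets are thus of interest on their own, and we give two further results about them.

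The first concerns the second highest entry, where $m=2$ and $D(m,k)=2$. Consider the star

$$\Sigma=\{te_i\mid t\ge0,\ i\in[\![1,n]\!]\}\subset\mathbb R^n,$$

and write $|\cdot|$ for the $\ell_1$ norm. A *walk* consists of an integer $c\in[\![1,k]\!]$ and points $\pi_c=0,\pi_{c+1},\dots,\pi_k$ of $\Sigma\cap\mathbb Z^n$, with steps of length 0 or 1. Cutting the sequence at its steps of length 0 divides it into *runs*. The walk is *anchored* if every run visits the origin. To a walk we associate the pair $(c,\lambda)$ given by

$$\lambda^i_l=0\quad(l\le c),\qquad\lambda^i_l=\tfrac12\big(l-c+|\pi_l|\big)-\pi^i_l\quad(l>c). \tag{3}$$

**Theorem 12** *For $n\ge3$, formula (3) is a bijection from the anchored walks onto the upper facets of $P_{n-1}$. In particular, the polytope of the median of three is described by $y\in\Delta$, these inequalities for $n=3$, and their reflections.*

*Proof.* By Lemma 2, every upper facet has the form (3) with a real $c\in[1,k]$ and points $\pi_l\in\Sigma$. Call $c$ and the integers of $(c,k]$ the *times*, and put $\pi_c=0$. A pair of the form (3) always satisfies the basis constraints of $\Gamma$.

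Consider consecutive times $t'<t$. If $\pi_{t'}$ and $\pi_t$ lie on a common ray of $\Sigma$, monotonicity of the columns means $\big||\pi_t|-|\pi_{t'}|\big|\le t-t'$. Otherwise it means $|\pi_t|+|\pi_{t'}|\le t-t'$. Hence the pair lies in $\Gamma$ if and only if every step satisfies

$$|\pi_t-\pi_{t'}|\le t-t'.$$

Call a step *full* if equality holds. In a full step, some column keeps its value. We extend the word run to the maximal sequences of times joined by full steps.

Let the pair define a facet, and suppose that some run contains no integer time $l$ with $\pi_l=0$. Give its integer times signs $\sigma_l=\pm1$ that change exactly when the ray changes. Move each $\pi_l$ along its ray so that $|\pi_l|$ increases by $\sigma_l\eta$. If the run contains $c$, which is then not an integer, also replace $c$ by $c-\eta$ and let the first sign, if any, be $+1$.

For small $\eta$ of either sign, full steps stay full and the other steps stay feasible. The pair varies affinely and nontrivially with $\eta$, so it is not a vertex of $\Gamma$. This contradicts Lemma 1.

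Thus every run visits the origin at an integer time. Full steps between integer times preserve integrality, so $\pi_l$ is integral at every integer time. If $c$ were not an integer, the first run would contain $\lceil c\rceil$, and $|\pi_{\lceil c\rceil}|=\lceil c\rceil-c$ would not be an integer. Hence $c$ is an integer. The steps that are not full have length 0, and we have an anchored walk.

Conversely, take an anchored walk. The active constraints of rows $1,\dots,c$ determine these rows and the constant term. If $\pi_l=0$, all basis constraints of row $l$ are active, and they determine the row because $n\ge3$. If $\pi_l$ is a positive multiple of $e_i$, the constraints of all the bases $\{i,j\}$ are active, so the row is determined by any one of its entries.

A full step equates one entry of two consecutive rows. Starting from a visit to the origin, we therefore determine all rows of each run, and the pair is a vertex of $\Gamma$.

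This vertex is covering. For $l\ge c$, each column lies in a basis whose constraint in row $l$ is active. For $l<c$, take $z(c,B)$ with $i\notin B$ and set $z^i=l$. By Lemma 1 the pair defines a facet. Finally, the walk is recovered from $c$ and $\pi^i_l=\max_j\lambda^j_l-\lambda^i_l$. □

The second result is that the exact bound holds for every connected matroid. We need a standard connectivity fact (compare [13, Section 4.3]), which we prove for completeness.

**Lemma 13** *A connected matroid $M$ of rank at least 2 has two distinct rank-one flats $F$ such that $M/F$ is connected.*

*Proof.* Parallel elements do not affect the connectivity of a loopless matroid, so we may assume that $M$ is simple. It suffices to find, for each element $e$, an element $a\ne e$ with $M/a$ connected.

Choose $a\ne e$ so that the component $K$ of $M/a$ containing $e$ is as large as possible. Suppose that the set $K'$ of the remaining elements of $M/a$ is nonempty. Then

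$$\mathrm{rk}(K\cup a)+\mathrm{rk}(K'\cup a)=\mathrm{rk}(M)+1.$$

The element $a$ is not a coloop of $M|(K\cup a)$, since otherwise $K$ would separate $M$. It is not a loop either, and its contraction in $M|(K\cup a)$ is connected. Hence $M|(K\cup a)$ is connected.

Take $b\in K'$. As $M/a$ has no loops, $b$ lies outside the closure of $K\cup a$. Therefore $(M/b)|(K\cup a)=M|(K\cup a)$. So $K\cup a$ lies in one component of $M/b$, contrary to the choice of $a$. □

**Theorem 14** *For every connected matroid $M$ of rank $m\ge2$, the largest denominator of an upper facet of $P(M)$ is exactly $m(m-1)^{k-2}$.*

*Proof.* The upper bound follows from Lemmas 1 and 4. It is attained by Lemmas 5 and 13. □

For instance, let the columns be the edges of any loopless 2-connected graph on $v\ge3$ vertices, and let $z^i$ be the capacity of edge $i$. Then $h$ is the capacity of a widest spanning tree, and the largest denominator of an upper facet is $(v-1)(v-2)^{k-2}$, whatever the graph.

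## 6 Conclusion

The polytopes $P_r$ fall into three classes. The minimum and the maximum have denominator 1 [1]. The median of three has denominators at most 2, and its nontrivial facets are indexed by anchored walks. In all other cases the largest denominator is $\rho(\rho-1)^{k-2}$ with $\rho\ge3$. As $n$ and $k$ grow, tolerating a single outlier already makes the polar universal and membership P-complete.

Two questions remain open. Our hardness proof lets $n$ grow, and we do not know whether membership is P-complete for some fixed $n\ge4$. Also, Theorem 14 concerns upper facets only. For a general matroid the lower facets are governed by the cocircuits, and we have not determined their largest denominator.
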